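# Synthesizing Hyperliveness: When Witness Strategies Make ∀∃\* Synthesis Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** HyperLTL formulas with one universal quantifier followed by existential quantifiers express hyperliveness properties such as noninference and symmetry. Their synthesis problem is undecidable. The game-based approach of Coenen, Finkbeiner, Sánchez, and Tentrup searches for a system together with strategies that produce the existentially quantified traces, but this search need not terminate. We determine exactly which equations between these witness strategies make the problem decidable. For every finite set of equations, the synthesis of a system together with causal witnesses that satisfy the equations is decidable if, and only if, every causal solution of the equations generates a finite monoid whose principal left ideals form a chain. For a single witness, any nontrivial equation suffices. We also study witnesses supplied by the user. For memoryless witnesses, we give an exact and effective criterion for decidability. For a single finite-state witness with bounded lookahead, or any number of bijective ones, synthesis is decidable exactly when the generated monoid is finite. With a prophecy variable, even a self-inverse witness can make synthesis undecidable.

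## 1 Introduction

Many requirements on reactive systems ask that every execution be accompanied by another one. Such requirements are typical examples of *hyperliveness* [6], and HyperLTL [5] expresses them with a quantifier alternation. Consider a system with a secret input $h$, a public output $o$, and an unobservable input that resolves its nondeterminism. *Noninference* [13] demands that every observation can be explained without any secret activity:

$$\forall\pi.\exists\pi'.\ \Box\neg h_{\pi'}\ \wedge\ \Box(o_\pi=o_{\pi'}).$$

An arbiter with requests $r^1,r^2$ and grants $g^1,g^2$ is *symmetric* if exchanging the two clients in an execution yields another execution:

$$\forall\pi.\exists\pi'.\ \Box(r^1_\pi=r^2_{\pi'}\wedge r^2_\pi=r^1_{\pi'})\ \wedge\ \Box(g^1_\pi=g^2_{\pi'}\wedge g^2_\pi=g^1_{\pi'}).$$

Realizability is undecidable for formulas with this prefix [9]. Coenen, Finkbeiner, Sánchez, and Tentrup [7] nevertheless obtained a synthesis method. They replace each existential quantifier by a *witness strategy*, which computes the inputs of $\pi'$ from the inputs of $\pi$. They then search for the system and the strategies up to increasing size bounds. The method can find solutions, but it cannot establish that there are none.

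Natural witnesses obey simple laws. Exchanging two clients twice restores the original execution, so $\sigma\sigma=1$. An execution without secret activity can serve as its own explanation, which suggests $\sigma\sigma=\sigma$. A designer can state such laws without knowing either the witness or the system. Laws thus play the role that architectures play in distributed synthesis, and we ask which of them make synthesis decidable.

We answer this question for formulas $\forall\pi.\exists\pi_1\ldots\exists\pi_m.\,\varphi$. (With two universal quantifiers, synthesis is undecidable even without witnesses [9].) Call a monoid $M$ *linear* if all $s,t\in M$ satisfy $s\in Mt$ or $t\in Ms$. Call a strategy *causal* if it sees only past and current inputs. Our results are as follows.

1. Let $E$ be a finite set of equations. The synthesis of a system together with causal witnesses that satisfy $E$ is decidable if, and only if, every tuple of causal strategies satisfying $E$ generates a finite linear monoid (Theorem 5).
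2. For given memoryless witnesses, synthesis is decidable if, and only if, a computable closure of the witnesses contains no two maps with the same domain and incomparable kernels (Theorem 3).
3. For given finite-state witnesses with bounded lookahead, synthesis is undecidable if the generated monoid is infinite, and decidable if it is finite and linear. This settles the case of one witness and the case of bijective witnesses (Theorem 1 and Corollary 1).
4. There is a self-inverse finite-state witness with one prophecy variable for which synthesis is undecidable (Theorem 2).

In all decidable cases, every solvable instance has a finite-state solution.

The main difficulty is that the universal trace and its witnesses belong to the same computation tree. An input sequence needs witnesses of its own and may also be the witness of many others. It is therefore not enough for the witnesses to be ordered by the information they retain, as Example 2 shows. Our algorithm orders the *nodes of the tree*, by the number of distinct letters they contain, and eliminates one layer of nodes at a time.

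**Related Work.** For verification, the game-based approach of [7] has been made complete with $\omega$-regular prophecies [2, 18]. For synthesis, Finkbeiner et al. [9] proved decidability of the $\exists^*\forall^1$ fragment and of a linear universal fragment. The latter reflects the theorem that distributed synthesis is decidable exactly for architectures without information forks [10], which builds on [15, 12]. Later work treats hierarchies that change over time [1] and two processes under message adversaries [3]. Ehlers and Finkbeiner [8] solved synthesis for rotation-symmetric architectures.

In our terms, the linear fragment and rotation symmetry correspond to two families of given memoryless witnesses: nested erasures and cyclic permutations. We know of no earlier classification of witness strategies, given or unknown.

We reuse three ideas. Eliminating the best-informed part of a problem with alternating tree automata goes back to [12, 10]. Lexicographically least representatives of symmetric inputs are used in [8]. Exploiting a fork by running one process a step behind the other is due to Pnueli and Rosner [15]. Linearity of monoids also appears in Valeriote's work on the first-order theories of unary varieties [17], whose results we do not use.

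## 2 Preliminaries

For a word $w$, we write $w_n$ for its letter at position $n\ge0$, $w[n]$ for its prefix of length $n$, and $\mathrm{alph}(w)$ for the set of its letters. The *kernel* $\ker h$ of a partial map $h$ is the equivalence relation on $\mathrm{dom}\,h$ that relates elements with equal images. Juxtaposition denotes composition: $hg=h\circ g$.

*Systems and specifications.* Let $\Upsilon=2^I$ for a nonempty finite set $I$ of inputs. Let $\Gamma$ be a finite output alphabet, encoded by output propositions. A *system* is a function $f\colon\Upsilon^*\to\Gamma$. It is *finite-state* if a finite transition system generates it. Its *trace* on $w\in\Upsilon^\omega$ is $f\langle w\rangle=(w_n,f(w[n]))_{n\ge0}$. A specification has the form $\forall\pi.\exists\pi_1\ldots\exists\pi_m.\,\varphi$, where $\varphi$ is an LTL formula over the propositions of the $m+1$ traces.

*Witness strategies.* A *strategy* is a function $\sigma\colon\Upsilon^\omega\to\Upsilon^\omega$.

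- It has *lookahead* $k$ if $\sigma(w)[n]$ depends only on $w[n+k]$, for all $n$.
- It is *causal* if it has lookahead $0$. It then also acts on finite words.
- It is *memoryless* if it applies one map $\Upsilon\to\Upsilon$ to every letter.
- It is *regular* if its graph is $\omega$-regular.

Causal strategies see the current input, as the symmetry example requires. In the convention of [7], this counts as one step of lookahead. Finite-state strategies are regular, also if they use bounded lookahead or read the true values of LTL prophecy variables.

For $\vec\sigma=(\sigma_1,\ldots,\sigma_m)$, we write $(f,\vec\sigma)\models\varphi$ if

$$\big(f\langle w\rangle,\ f\langle\sigma_1w\rangle,\ \ldots,\ f\langle\sigma_mw\rangle\big)\ \text{ satisfies }\varphi\text{ for every }w\in\Upsilon^\omega.$$

In this case, $f$ satisfies the HyperLTL formula. The converse holds if $\varphi$ itself forces the inputs of each $\pi_i$ to be $\sigma_iw$, as in the symmetry example.

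*Monoids and equations.* We write $\langle\vec\sigma\rangle$ for the monoid generated by $\vec\sigma$ under composition. Groups and monoids with one generator are linear, and so are quotients of linear monoids. Let $E$ be a finite set of equations between words over the symbols $\sigma_1,\ldots,\sigma_m$. A *model* of $E$ is a tuple of causal strategies, over any input alphabet, that satisfies $E$.

For a set $X$ with at least two elements, a finite monoid $M$ acts on $X^M$ by

$$(s\cdot a)(t)=a(ts).$$

We call this the *standard action*. It is faithful, because $(s\cdot a)(1)=a(s)$. Moreover, $s\cdot a=s\cdot a'$ holds exactly when $a$ and $a'$ agree on $Ms$. Hence $\ker s\subseteq\ker t$ if, and only if, $t\in Ms$.

*Synthesis problems.* We study two families of problems.

- $\mathrm{Synth}(\vec\sigma)$, for fixed strategies $\vec\sigma$: given $\Gamma$ and $\varphi$, is there an $f$ with $(f,\vec\sigma)\models\varphi$?
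- $\mathrm{Synth}(E)$, for fixed equations $E$: given $\Upsilon$, $\Gamma$, and $\varphi$, are there an $f$ and a model $\vec\sigma$ of $E$ over $\Upsilon$ with $(f,\vec\sigma)\models\varphi$?

A solution is *finite-state* if all its synthesized components are. We use two words in a strong sense. *Decidable* includes the statement that every solvable instance has a finite-state solution, which can then be found by enumeration. *Undecidable* means that every Turing machine can be effectively translated into an instance that has a finite-state solution if the machine halts, and no solution otherwise. Our theorems therefore hold both for arbitrary and for finite-state solutions. Our *reductions* preserve the answer to both questions.

*Automata.* Every $\omega$-regular language has a deterministic parity automaton and, if nonempty, contains an ultimately periodic word. The winner of a game on a finite graph with an $\omega$-regular objective has a finite-memory winning strategy [4]. Alternating parity tree automata, nondeterministic parity tree automata, and monadic second-order logic (MSO) effectively define the same tree languages [16, 14].

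## 3 Synthesis with Given Strategies

### 3.1 Strategies that Generate an Infinite Monoid

A *chain of length* $\ell$ for $\vec\sigma$ consists of pairwise distinct words $w^0,\ldots,w^\ell\in\Upsilon^\omega$ with $w^{i+1}\in\{\sigma_1w^i,\ldots,\sigma_mw^i\}$ for all $i<\ell$.

**Lemma 1.** *If $\langle\vec\sigma\rangle$ is infinite, then $\vec\sigma$ has chains of every length.*

*Proof.* Suppose that all orbits $\langle\vec\sigma\rangle w$ have at most $n$ elements. Up to isomorphism, $m$ maps can act on such a set in only finitely many ways. An element of $\langle\vec\sigma\rangle$ is determined by its effect in these finitely many actions, so the monoid is finite.

Hence, for every $\ell$, some orbit $\langle\vec\sigma\rangle w$ has more than $1+m+\cdots+m^{\ell-1}$ elements. It contains a word at distance $\ell$ from $w$, and a shortest path to this word is a chain. ∎

A system can use the traces of a chain as the cells of a Turing tape.

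**Lemma 2.** *From $\Upsilon$, $m$, and a Turing machine $\mathcal T$, one can compute $\Gamma$ and $\varphi_{\mathcal T}$ with the following properties.*

1. *If $(f,\vec\sigma)\models\varphi_{\mathcal T}$ for some $f$ and $\vec\sigma$, then $\mathcal T$ halts.*
2. *If $\mathcal T$ halts, there is an $\ell$ such that every regular $\vec\sigma$ with a chain of length $\ell$ admits a finite-state $f$ with $(f,\vec\sigma)\models\varphi_{\mathcal T}$.*

*Proof.* We may assume that $\mathcal T$ is deterministic, starts on an empty one-sided tape, and can halt only on cell $0$. A halting configuration repeats forever. Let $C$ be the set of cell contents, which include the state if the head is present. Let $\#\in C$ be the blank, $c_0$ the initial content of cell $0$, and $\triangleright\notin C$ a border symbol. A local rule $\delta(l,c,r)$ gives the next content of a cell from its content $c$ and its neighbors $l,r$. It satisfies $\delta(\#,\#,\#)=\#$.

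An output consists of an *advice* letter from $\Upsilon$ and a *record*. A record is either $\bot$ or a tuple $(l,c,r,p)$ with $l\in C\cup\{\triangleright\}$, $c,r\in C$, and a pointer $p\in\{0,\ldots,m\}$. A trace is a *track* if only finitely many of its records are $\bot$. The formula $\varphi_{\mathcal T}$ is the conjunction of the following LTL properties.

- If the input on $\pi$ always equals the advice, then $\pi$ is a track, all its tuples have $l=\triangleright$, and one of them has a halting state in $c$.
- If $\pi$ is a track, then no $\bot$ follows a tuple, and the pointer is constant. In the first tuple, $c=c_0$ if $l=\triangleright$, and $c=\#$ otherwise. Each later $c$ is obtained by applying $\delta$ to the preceding tuple.
- If $\pi$ is a track with pointer $0$, then all its tuples satisfy $r=\#$ and $\delta(c,\#,\#)=\#$.
- If $\pi$ is a track with pointer $p\ge1$, then $\pi_p$ has $\bot$ at the same positions as $\pi$. At every other position, its tuple $(l',c',r',p')$ satisfies $l'=c$ and $c'=r$.

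For (1), let $w^0$ be the input word that follows the advice. Put $w^{i+1}=\sigma_pw^i$ as long as the pointer $p$ on $w^i$ is nonzero. This gives a finite or infinite sequence of tracks, possibly with repetitions. Their tuples all start at the same position $n_0$. By induction on $t$, the component $c$ on $w^i$ at position $n_0+t$ is the content of cell $i$ at time $t$, and all cells beyond a last track are blank. By the first property, $\mathcal T$ halts.

For (2), choose $\ell$ such that the head stays within the cells $0,\ldots,\ell$. Take a chain of length $\ell$ with $w^{i+1}=\sigma_{p_i}w^i$, and put $p_\ell=0$. The chains with these indices form a nonempty $\omega$-regular language of tuples. We may therefore assume that all $w^i$ are ultimately periodic.

Choose $n_0$ such that the prefixes $w^i[n_0]$ are distinct. At $w^i[n_0+t]$, the system records cell $i$ and its neighbors at time $t$, with pointer $p_i$. All other records are $\bot$. The advice spells $w^0$ along $w^0$ and is constant elsewhere. The tracks are exactly the traces on the $w^i$, and all four properties hold. The system is finite-state, because the $w^i$ are ultimately periodic and their records are eventually constant. ∎

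**Theorem 1 (Infinite Monoids).** *If the strategies $\vec\sigma$ are regular and $\langle\vec\sigma\rangle$ is infinite, then $\mathrm{Synth}(\vec\sigma)$ is undecidable.*

*Proof.* Combine Lemmas 1 and 2. ∎

**Prophecy Variables.** With a prophecy, a single witness can act on the same finite prefix in two different ways. This can hide an infinite monoid inside a group of order two.

**Theorem 2 (Synthesis with a Prophecy Variable).** *There is a finite-state strategy $\sigma$ with one LTL prophecy variable such that $\sigma\sigma=1$ and $\mathrm{Synth}(\sigma)$ is undecidable.*

*Proof.* On bit sequences, let $\alpha$ complement all bits, and let $\beta$ complement all bits after the first $1$. Both are causal finite-state involutions. On 2-adic integers, they are $x\mapsto-1-x$ and $x\mapsto-x$, so $\beta\alpha$ is $x\mapsto x+1$. By Theorem 1, $\mathrm{Synth}(\alpha,\beta)$ is undecidable.

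Let $I=\{x,c\}$. The strategy $\sigma$ copies $c$ and reads a prophecy for $\Diamond c$ at position $0$. It applies $\alpha$ to the sequence of $x$-values if the prophecy is true, and $\beta$ otherwise. Since $c$ is copied, $\sigma\sigma=1$.

Given an instance $\varphi$ of $\mathrm{Synth}(\alpha,\beta)$ with output $o$, add a second output $o'$ and take

$$\big(\Diamond c_\pi\to\Box(o'_\pi=o_{\pi'})\big)\ \wedge\ \big(\Box\neg c_\pi\to\varphi'\big).$$

Here $\varphi'$ results from $\varphi$ by replacing $\pi_2$ with $\pi'$, the input of $\pi_1$ with $\neg x_\pi$, and the output of $\pi_1$ with $o'_\pi$.

A solution $f$ of $\varphi$ yields a solution of the new instance that ignores $c$ and outputs $(f(u),f(\alpha u))$ on the bit string $u$. Conversely, take a solution of the new instance, and let $f(u)$ be its output $o$ on the $c$-free word with bits $u$. Every such word has an extension that satisfies $\Diamond c$. The first conjunct therefore forces $o'=f(\alpha u)$ there. The second conjunct now states that $(f,(\alpha,\beta))\models\varphi$. ∎

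### 3.2 Memoryless Strategies

For memoryless strategies, the monoid is always finite. Decidability depends on the maps that a specification can derive from the strategies.

**Definition 1.** Let $F$ be a set of partial maps on a finite set $A$. Its *closure* $\overline F$ is the least set that contains $F$ and the identity and is closed under

- *restriction* to subsets of the domain,
- *composition*, and
- *division*: if $g$ and $h$ have the same domain and $\ker g\subseteq\ker h$, then $h/g$ is the map on $\mathrm{im}\,g$ given by $g(a)\mapsto h(a)$.

A *fork* is a pair of maps with the same domain and incomparable kernels.

The closure is finite and computable. We identify memoryless strategies with their letter maps.

**Theorem 3 (Synthesis with Memoryless Strategies).** *Let $\vec\sigma$ be memoryless. If the closure of $\{\sigma_1,\ldots,\sigma_m\}$ has no fork, then $\mathrm{Synth}(\vec\sigma)$ is decidable. Otherwise, it is undecidable.*

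*Example 1.* For $J\subseteq I$, let $e_J(a)=a\cap J$. An output depends only on the inputs in $J$ exactly when it agrees on $w$ and $e_Jw$ for all $w$. Two erasures $e_J,e_K$ form a fork if $J$ and $K$ are incomparable. Nested erasures generate a linear monoid, and Lemma 6 will show that linear monoids have no forks.

Now let each of two clients have a public and a secret input, and let $\tau$ exchange the clients. If $e$ erases both secrets, then $\{1,\tau,e,\tau e\}$ is linear and $\mathrm{Synth}(\tau,e)$ is decidable. If $e$ erases only one secret, then $e$ and $e\tau$ form a fork.

*Example 2.* Let $\Upsilon=X\uplus\{y,z\}$, where $X$ has six letters, among them $x_1,x_2,x_3$. Define three maps that are constant on $X$ by listing their values on $X$, $y$, and $z$:

$$\sigma_1=(x_1,x_2,x_3),\qquad\sigma_2=(x_2,x_1,x_3),\qquad\sigma_3=(x_1,x_2,x_2).$$

Every product of two generators is constant, so the kernels of all elements of $\langle\vec\sigma\rangle$ are linearly ordered. Nevertheless, $\sigma_3/\sigma_1$ and $\sigma_3/\sigma_2$ form a fork, and synthesis is undecidable.

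**The Labeling Problem.** To prove Theorem 3, we extend the problem to partial maps. Let $F$ be a set of partial maps on $A$ that contains the identity. A map $h\in F$ acts letter by letter on the words in $(\mathrm{dom}\,h)^*$. For a *labeling* $\lambda\colon A^*\to\Gamma$, put

$$\lambda^F(u)=\big(\lambda(h(u))\big)_{h\in F},$$

with the entry $\bot$ where $h(u)$ is undefined. The *view* of a path $x\in A^\omega$ is the sequence $(x_n,\lambda^F(x[n]))_{n\ge0}$. The problem $\mathrm{Lab}(F)$ asks, given $\Gamma$ and an $\omega$-regular language $W$, for a labeling all of whose views lie in $W$.

**Lemma 3.** *For memoryless $\vec\sigma$, the problems $\mathrm{Synth}(\vec\sigma)$ and $\mathrm{Lab}(\{1,\sigma_1,\ldots,\sigma_m\})$ reduce to each other. For every $F$, the problems $\mathrm{Lab}(F)$ and $\mathrm{Lab}(\overline F)$ reduce to each other.*

*Proof.* A formula $\varphi$ defines an $\omega$-regular set of views. Conversely, take a deterministic parity automaton for $W$. For a fixed labeling, its state after $n$ letters of the view of $x$ depends only on $x[n]$. The system can provide this state as an additional output. An LTL formula then checks the initial state, the transitions, and the parity condition.

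For the second claim, $F\subseteq\overline F$ gives one direction. For the other, it suffices to reduce $\mathrm{Lab}(F\cup\{k\})$ to $\mathrm{Lab}(F)$ when $k$ results from one closure operation. We use an additional label $\kappa$.

- If $k$ is the restriction of $h$ to $B$, its entry in the view is that of $h$ until a letter outside $B$ has been read, and $\bot$ afterwards.
- If $k=hg$, we require that $\kappa(u)$ equal the $h$-entry of $\lambda^F(u)$ for all $u$. Then $\lambda(k(u))$ can be read from $\kappa(g(u))$.
- If $k=h/g$, we require $\kappa(g(u))=\lambda(h(u))$ for all $u\in(\mathrm{dom}\,g)^*$. This says precisely that $\kappa(v)=\lambda(k(v))$ for all $v\in(\mathrm{dom}\,k)^*$.

Each requirement is an $\omega$-regular condition on the $F$-views of $(\lambda,\kappa)$. It can be met for every $\lambda$, with a finite-state $\kappa$ if $\lambda$ is finite-state. A finite transducer then computes the $(F\cup\{k\})$-view of $\lambda$ from the $F$-view of $(\lambda,\kappa)$. ∎

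**Lemma 4.** *If $F$ contains a fork, then $\mathrm{Lab}(F)$ is undecidable.*

*Proof.* The strategy $\sigma(x)=0x$ on bit sequences is regular and generates an infinite monoid. By Theorem 1, it suffices to reduce $\mathrm{Synth}(\sigma)$ to $\mathrm{Lab}(F)$.

Let $g,h$ be a fork. Choose letters $a_0,a_1$ that $g$ separates and $h$ identifies, and letters $b_0,b_1$ that $h$ separates and $g$ identifies. For bit sequences $x,y$ of equal length, put

$$x\otimes y=a_{x_0}b_{y_0}a_{x_1}b_{y_1}\cdots.$$

Then $g(x\otimes y)$ is an injective function of $x$ alone, and $h(x\otimes y)$ is an injective function of $y$ alone. A labeling by pairs $(\lambda_1,\lambda_2)$ thus defines two systems

$$f_1(x)=\lambda_1(g(x\otimes y)),\qquad f_2(y)=\lambda_2(h(x\otimes y)).$$

Every pair of systems arises in this way. The finite-state pairs are those that arise from finite-state labelings.

The view of an infinite word $x\otimes y$ displays $f_1\langle x\rangle$ and $f_2\langle y\rangle$ at half speed. Let $W$ require that these traces be equal if $y=x$, and that they satisfy $\varphi$ if $y=0x$. Other paths are unconstrained. The first condition says that $f_1=f_2$. The second then says that $(f_1,\sigma)\models\varphi$. ∎

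**Eliminating Layers.** The next lemma is the basis of all our decidability results.

**Lemma 5.** *If $\overline F$ has no fork, then $\mathrm{Lab}(F)$ is decidable, uniformly in $A$ and $F$.*

*Proof.* We replace $F$ by $\overline F$ together with all constant partial maps. This only makes the problem more general. The new set is still closed, because every closure operation that involves a constant map yields a constant map. It still has no fork.

Let $T_j=\{u\in A^*:|\mathrm{alph}(u)|\le j\}$. This set is closed under prefixes and under the maps in $F$. Let $P_j$ be the variant of $\mathrm{Lab}(F)$ in which only $T_j$ is labeled and only the paths within $T_j$ are constrained. Then $P_{|A|}$ is $\mathrm{Lab}(F)$. We prove by induction that every $P_j$ is decidable.

A labeling of $T_1$ is a single infinite word $n\mapsto(\lambda(a^n))_{a\in A}$ whose entries agree at $n=0$. The solutions form an $\omega$-regular language. We can test it for emptiness, and an ultimately periodic member gives a finite-state solution.

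Now let $j\ge2$. Consider an instance of $P_j$, given by a deterministic parity automaton $\mathcal D$ for $W$ with state set $Q$.

*Step 1: The top layer.* A word is *top* if it has exactly $j$ distinct letters. An *entry word* is a top word with no top proper prefix.

For $B\subseteq A$ with $|B|=j$, let $G_B$ be the set of injective maps in $F$ with domain $B$. Among the noninjective maps in $F$ with domain $B$, fix a map $t_B$ with least kernel. It exists because $F$ contains the constant maps and has no fork. Every noninjective $k\in F$ with domain $B$ factors as

$$k=(k/t_B)\,t_B,\qquad\text{where }k/t_B\in F.\tag{1}$$

Moreover, $|t_B(B)|<j$, so $t_B(B)^*\subseteq T_{j-1}$.

Call two top words $u,v$ *equivalent* if $v=g(u)$ for some $g\in G_{\mathrm{alph}(u)}$. This is an equivalence relation, since inverses of injective maps are obtained by division. The map $g$ is determined by $u$ and $v$, because every letter of its domain occurs in $u$. A word equivalent to an entry word is an entry word.

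Let $R$ be the regular set of entry words that are lexicographically least in their class. Every top word has a unique representation

$$g(uz)\qquad\text{with }u\in R,\quad B=\mathrm{alph}(u),\quad z\in B^*,\quad g\in G_B.$$

Extending a labeling $\lambda$ from $T_{j-1}$ to $T_j$ therefore amounts to choosing, independently for each $u\in R$, a function

$$\theta_u\colon B^*\to\Gamma^{G_B},\qquad\theta_u(z)(g)=\lambda(g(uz)).\tag{2}$$

*Step 2: A game for each entry word.* Fix an entry word $u$ with $\mathrm{alph}(u)=B$. Consider the view of $g(uz)$ for $g\in G_B$ and $z\in B^\omega$. Its first $|u|$ letters involve only labels in $T_{j-1}$. Let $q_g(u)$ be the state that $\mathcal D$ reaches on them, and put $\vec q(u)=(q_g(u))_{g\in G_B}$.

The letter at position $|u|+n$ consists of $g(z_n)$ and the labels of the words $hg(u\,z[n])$ for $h\in F$. With $\theta_u$ as in (2), there are three cases.

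- If $hg$ is not defined on all of $B$, the label is $\bot$.
- If $hg\in G_B$, the label is $\theta_u(z[n])(hg)$.
- Otherwise, by (1), the label is the component $hg/t_B$ of $\lambda^F\big(t_B(u)\,t_B(z[n])\big)$.

For $\vec q\in Q^{G_B}$ and a tree $\mu\colon t_B(B)^*\to(\Gamma\cup\{\bot\})^F$, define a game $\mathcal G(B,\vec q,\mu)$ of perfect information. In round $n$, the system picks a tuple in $\Gamma^{G_B}$, and then the environment picks $z_n\in B$. Apply the three cases with this tuple in place of $\theta_u(z[n])$ and with $\mu(t_B(z[n]))$ in place of the value of $\lambda^F$. This yields an infinite word for each $g\in G_B$. The system wins if, for every $g$, $\mathcal D$ accepts this word from $q_g$.

Write $\lambda^F_v$ for the subtree $y\mapsto\lambda^F(vy)$, restricted to the directions in question. A labeling $\lambda$ of $T_{j-1}$ extends to a solution on $T_j$ if, and only if,

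- **(a)** the views of all paths within $T_{j-1}$ lie in $W$, and
- **(b)** for every entry word $u$, with $B=\mathrm{alph}(u)$, the system wins $\mathcal G\big(B,\vec q(u),\lambda^F_{t_B(u)}\big)$.

Indeed, given a solution, (2) defines a winning strategy for every entry word. Conversely, use winning strategies as the functions $\theta_u$ for $u\in R$. Every path within $T_j$ either stays in $T_{j-1}$ or has the form $g(uz)$ with $u\in R$, so its view lies in $W$.

*Step 3: Reduction to $P_{j-1}$.* For fixed $B$ and $\vec q$, an alternating parity tree automaton accepts the trees $\mu$ on which the system wins. It simulates a deterministic parity automaton for the winning condition. It chooses the tuple existentially and $b\in B$ universally, and then moves in direction $t_B(b)$.

We add to each node $v\in T_{j-1}$ a set $C(v)$ of *claims*. A claim is a triple $(B,\vec q,c)$ with $\mathrm{alph}(vc)\subseteq t_B(B)$. It is *true* if the system wins $\mathcal G(B,\vec q,\lambda^F_{vc})$.

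Consider the tree $v\mapsto(\lambda^F(v),C(v))$, padded with blanks outside the regular set $T_{j-1}$. The statement that all claims are true is an MSO property of this tree. Let $\mathcal N$ be a nondeterministic parity tree automaton for it.

We also add to each node a transition $\rho(v)$ of $\mathcal N$. Whether $\rho$ describes an accepting run can be checked on each view separately. The first transition must start in the initial state. Each transition must read $(\lambda^F(v),C(v))$ and fit the next transition on the path. It may send out of $T_{j-1}$ only states that accept the blank tree. The states on the path must satisfy the parity condition. These checks cover all nodes, because every node of $T_{j-1}$ lies on an infinite path within $T_{j-1}$.

Finally, for every entry word $u=u'a$ with $\mathrm{alph}(u)=B$, we require

$$\big(B,\vec q(u),t_B(a)\big)\in C\big(t_B(u')\big).\tag{3}$$

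This is a regular condition on the view up to the node $u'\in T_{j-1}$. The set $C(t_B(u'))$ appears in that view because $t_B\in F$. A finite automaton computes $\vec q(u)$ from the view and $a$, because the labels $\lambda(hg(u'[n]))$ on which it depends are components of $\lambda^F(u'[n])$.

Condition (a), the conditions on $\rho$, and (3) form an instance of $P_{j-1}$. Any solution satisfies (a) and (b). Conversely, if $\lambda$ satisfies (a) and (b), we obtain a solution by taking all true claims and an accepting run of $\mathcal N$. So the new instance is solvable exactly when the original one is.

*Step 4: Finite-state solutions.* If the instances are solvable, the induction hypothesis gives a finite-state $\lambda$ on $T_{j-1}$ that satisfies (a) and (b). The trees $\lambda^F_v$ are then finite-state and finite in number. Hence (b) involves finitely many games on finite graphs, and a finite automaton reading $u$ determines which game belongs to $u$.

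Choose a finite-memory winning strategy for each game. A finite automaton can then recognize the words $uz$ with $u\in R$ and $z\in\mathrm{alph}(u)^*$, and output $\theta_u(z)$. To compute the label of a top word $v$, run one copy of this automaton on $g^{-1}(v)$ for every injective $g\in F$, and apply (2). The extension is therefore finite-state. ∎

*Proof of Theorem 3.* By Lemma 3, $\mathrm{Synth}(\vec\sigma)$ is equivalent to the labeling problem for the closure. Apply Lemma 4 or Lemma 5. ∎

## 4 Synthesis with Unknown Strategies

### 4.1 Strategies over a Finite Linear Monoid

We now synthesize the witnesses together with the system. We first assume that their multiplication table is known.

**Lemma 6.** *If a linear monoid $M$ acts on a finite set $A$, then the closure of its maps has no fork.*

*Proof.* Call a partial map $g$ *good* if there are $s,r\in M$ such that $sg=r$ on $\mathrm{dom}\,g$ and $s$ is injective on $\mathrm{im}\,g$. Then $\ker g$ is the restriction of $\ker r$ to $\mathrm{dom}\,g$. By linearity, any two elements of $M$ have comparable kernels, so good maps cannot form a fork.

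The maps of $M$ are good, and so are restrictions of good maps. It remains to treat composition and division. Let $g$ be good with $s,r$, and let $h$ be good with $s',r'$.

For $k=hg$, we may restrict both maps so that $\mathrm{im}\,g=\mathrm{dom}\,h$. By linearity, one of the following cases holds for some $p\in M$.

- If $r'=ps$, then $s'k=r'g=pr$, and $s'$ is injective on $\mathrm{im}\,k$.
- If $s=pr'$, then $ps'h=s$ on $\mathrm{im}\,g$, where $s$ is injective. Hence $ps'$ is injective on $\mathrm{im}\,k$, and $ps'k=sg=r$.

For $k=h/g$, we have $kg=h$. Again, one of two cases holds for some $p\in M$.

- If $r'=pr$, then $s'kg=r'=psg$. Hence $s'k=ps$ on $\mathrm{im}\,g$, and $s'$ is injective on $\mathrm{im}\,k$.
- If $r=pr'$, then $ps'kg=r=sg$. Hence $ps'k=s$ on $\mathrm{im}\,g$. Since $s$ is injective there, $ps'$ is injective on $\mathrm{im}\,k$.

In every case, $k$ is good. ∎

Unknown strategies may need memory and lookahead. If we record a word together with all its images under $M$, however, they become fixed memoryless maps. The choice of the strategies then becomes the choice of a subtree.

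**Theorem 4 (Synthesis over a Finite Linear Monoid).** *The following problem is decidable. The input is a finite linear monoid $M$ with generators $\vec s=(s_1,\ldots,s_m)$, a number $k\ge0$, alphabets $\Upsilon$ and $\Gamma$, and an $\omega$-regular condition $\varphi$ on $m+1$ traces. The question is whether there are a system $f$ and an action of $M$ on $\Upsilon^\omega$, in which every element has lookahead $k$, such that $(f,\vec s)\models\varphi$.*

*Proof.* Let $A=\Upsilon^M$ with the standard action. For a word $x$ over $A$, write $x(t)$ for the word of its $t$-coordinates. Given an action of $M$ on $\Upsilon^\omega$ with lookahead $k$, define $\widehat w\in A^\omega$ by $\widehat w(t)=tw$. Then $\widehat w[n]$ depends only on $w[n+k]$, and

$$\widehat w(1)=w,\qquad\widehat{sw}=s\cdot\widehat w.$$

We encode the action and the system in one labeling of $A^*$. A node $u$ carries a set $D(u)\subseteq\Upsilon^k$ and a function $\lambda(u)\colon D(u)\to\Gamma$. The root also carries a table $f_0\colon\Upsilon^{<k}\to\Gamma$.

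In the intended labeling, $d\in D(u)$ holds if the words $w$ that begin with $u(1)\,d$ satisfy $\widehat w[|u|]=u$. Furthermore, $\lambda(u)(d)=f(u(1)\,d)$, and $f_0$ is the restriction of $f$. Call a path *live* if $D$ is nonempty on all its prefixes. We impose three conditions.

1. $D(\epsilon)=\Upsilon^k$. For every $u$, the sets $a(1)\,D(ua)$ for $a\in A$ are pairwise disjoint, and their union is $D(u)\,\Upsilon$.
2. If $x$ is live, then $s\cdot x$ is live for all $s\in M$.
3. If $x$ is live, then the traces decoded from $x,\ s_1\cdot x,\ \ldots,\ s_m\cdot x$ satisfy $\varphi$.

The trace decoded from a live path $x$ has the inputs $w=x(1)$. Its output is $f_0(w[n])$ at each position $n<k$, and $\lambda(x[n])(w_n\cdots w_{n+k-1})$ at position $n+k$. This value is defined: start from any element of $D(x[n+k])$ and apply condition 1 backwards $k$ times to obtain $w_n\cdots w_{n+k-1}\in D(x[n])$.

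If each node also lists the sets $D$ of its children, all three conditions become $\omega$-regular conditions on views. By Lemmas 5 and 6, this labeling problem is decidable. We show that it is equivalent to the problem in the theorem.

By induction on $n$, condition 1 implies that every word in $\Upsilon^{n+k}$ has exactly one representation $u(1)\,d$ with $|u|=n$ and $d\in D(u)$. These representations are compatible with prefixes. Hence every $w\in\Upsilon^\omega$ is the $1$-coordinate of exactly one live path, and the first $n$ letters of this path depend only on $w[n+k]$.

Given $f$ and an action as in the theorem, the intended labeling satisfies condition 1 because the lookahead is $k$. Its live paths are then exactly the words $\widehat w$, so conditions 2 and 3 hold as well.

Conversely, take a labeling that satisfies the three conditions. Let $\widehat w$ be the live path with $1$-coordinate $w$, and define $tw=\widehat w(t)$. These maps have lookahead $k$, and $1w=w$. By condition 2, $s\cdot\widehat w$ is live. Its $1$-coordinate is $sw$, so it equals $\widehat{sw}$. Therefore

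$$t(sw)=(s\cdot\widehat w)(t)=\widehat w(ts)=(ts)w,$$

and we have an action of $M$. The table $f_0$ and the equations $f(u(1)\,d)=\lambda(u)(d)$ define a system whose trace on $w$ is the trace decoded from $\widehat w$. Condition 3 gives $(f,\vec s)\models\varphi$.

If the labeling is finite-state, so are $f$ and the strategies. It suffices to store the state of the labeling at $u$ and the window $d$. ∎

**Corollary 1 (Synthesis with Given Finite-State Strategies).** *Let $\vec\sigma$ be regular strategies with bounded lookahead. If $\langle\vec\sigma\rangle$ is finite and linear, then $\mathrm{Synth}(\vec\sigma)$ is decidable. In particular, if $m=1$ or all $\sigma_i$ are bijective, then $\mathrm{Synth}(\vec\sigma)$ is decidable if, and only if, $\langle\vec\sigma\rangle$ is finite.*

*Proof.* The finitely many elements of $\langle\vec\sigma\rangle$ have a common lookahead $k$. Add to $\varphi$ the $\omega$-regular condition that the inputs of each $\pi_i$ are the $\sigma_i$-image of the inputs of $\pi$, and apply Theorem 4. Monoids with one generator are linear, and finite monoids of bijections are groups. The second claim now follows with Theorem 1. ∎

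Unlike the criterion of Theorem 3, this criterion is not effective. It is undecidable whether a given invertible Mealy machine has finite order [11].

### 4.2 Strategies Constrained by Equations

We can now prove the main theorem. The monoid presented by $E$ may be infinite, so part of the work is to compute a suitable finite quotient.

**Theorem 5 (Synthesis under Equations).** *Let $E$ be a finite set of equations. If every model of $E$ generates a finite linear monoid, then $\mathrm{Synth}(E)$ is decidable. Otherwise, it is undecidable.*

*Proof.* We distinguish three cases.

*Case 1: Some model $\vec\sigma$ generates an infinite monoid.* Let $\Upsilon$ be its alphabet. By Lemma 1, the model has a chain of any given length $\ell$. Choose $n$ such that the words of the chain have distinct prefixes of length $n$. Define $\sigma'_i(uz)=\sigma_i(u)\,z$ for $|u|=n$. These strategies are causal and finite-state, satisfy $E$, and have a chain of length $\ell$. By Lemma 2, the instance $\varphi_{\mathcal T}$ has a finite-state solution if $\mathcal T$ halts, and no solution otherwise.

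*Case 2: Some model generates a finite monoid $N$ that is not linear.* The standard action of $N$ on $\Upsilon=\{0,1\}^N$ gives a memoryless model $\vec s$ of $E$. Two elements with incomparable left ideals form a fork, so $\mathrm{Synth}(\vec s)$ is undecidable by Theorem 3. It reduces to $\mathrm{Synth}(E)$: add the conjunct that, at every position, the input of each $\pi_i$ is the $s_i$-image of the input of $\pi$.

*Case 3: Every model generates a finite linear monoid.* Let $M$ be the monoid presented by $E$. Given an instance over $\Upsilon$, put $d=|\Upsilon|$.

An *$M$-set* is a set with $m$ maps that satisfy $E$. It is *cyclic* if it is the orbit of one element. An $M$-set $Y$ is a *cover* of $X$ if there is a map $p\colon Y\to X$ that commutes with the action and has fibers of size at most $d$. Start with the one-point $M$-set, and repeatedly add all cyclic covers of the sets found so far, up to isomorphism. Each round is effective, because $E$ is finite. We claim that this process terminates.

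Let $\Delta$ be an alphabet with $2d$ letters. We first show that every set found embeds into a level $\Delta^n$ of some model over $\Delta$. The one-point set is level $0$. Suppose that $X\subseteq\Delta^n$ and that $p\colon Y\to X$ is a cover. Put

$$Z=Y\ \uplus\ \Delta^n\ \uplus\ \{(v,e):v\in\Delta^n,\ 1\le e\le 2d-1-|p^{-1}(v)|\}.$$

The monoid $M$ already acts on the first two parts. If $s\in M$ permutes $Y\uplus\Delta^n$, then $|p^{-1}(sv)|=|p^{-1}(v)|$ for all $v$, and we put $s(v,e)=(sv,e)$. Otherwise, we put $s(v,e)=sv\in\Delta^n$. This defines an action, because a composition of two maps on a finite set is a permutation exactly when both are.

The projection $Z\to\Delta^n$ commutes with the action, and all its fibers have size $2d$. We may thus identify $Z$ with $\Delta^{n+1}$ so that the projection deletes the last letter. Keeping the levels up to $n$ and copying all letters after the first $n+1$ gives a model whose level $n+1$ contains $Y$.

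If the process did not terminate, it would find arbitrarily large cyclic sets. For every $i$, there would be a model $\vec\sigma^{(i)}$ over $\Delta$ with an orbit of size at least $i$. Fix two letters $0,1\in\Delta$. Define $\sigma_j(0^i1z)=0^i1\,\sigma^{(i)}_j(z)$, and let $\sigma_j$ fix all other words. This is a model with arbitrarily large orbits. Its monoid is infinite, contrary to our assumption.

So the process terminates. Let $N$ be the finite monoid of maps that $M$ induces on the disjoint union of the sets found. In any model over $\Upsilon$, the orbit of a finite word $ua$ is a cyclic cover of the orbit of $u$. By induction, all orbits of finite words are among the sets found, so the model is an action of $N$. Conversely, $N$ satisfies $E$, so every causal action of $N$ is a model.

In particular, the standard action on $\{0,1\}^N$ is a model that generates $N$. Hence $N$ is linear, and Theorem 4 with $k=0$ decides the instance. ∎

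**Corollary 2.** *If $E$ presents a finite monoid $M$, then $\mathrm{Synth}(E)$ is decidable if, and only if, $M$ is linear. For $\forall\pi.\exists\pi'$ formulas, synthesis with an unknown causal witness is undecidable without equations, and decidable under every equation $\sigma^p=\sigma^q$ with $p\ne q$.*

*Proof.* Every model generates a quotient of $M$, and the standard action generates $M$ itself. An equation $\sigma^p=\sigma^q$ with $p\ne q$ presents a finite monoid with one generator. Without equations, $x\mapsto0x$ is a model with an infinite monoid. ∎

For example, it is decidable whether an LTL specification has an implementation that satisfies noninference with a causal idempotent witness. Both can then be computed, with no size bound given in advance. A negative answer excludes all implementations with such a witness. It leaves open whether implementations with other witnesses exist.

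## 5 Conclusions

We have determined which finite sets of equations between causal witness strategies make $\forall\exists^*$ synthesis decidable: the equations must force the witnesses to generate a finite linear monoid. Symmetry and hierarchical information are both instances of this condition. For given witnesses, we obtained complete classifications in the memoryless case and, for finite-state strategies with bounded lookahead, in the cases of one witness and of bijective witnesses. Bounded lookahead preserves decidability over finite linear monoids, whereas a single prophecy variable can destroy it.

Two questions remain open. We have not classified given finite-state strategies that use memory and generate a finite nonlinear monoid. We have also not determined the complexity of the decidable cases. Our procedure performs one round of tree automata constructions for each layer, so the bound it yields is nonelementary in the size of the alphabet.
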